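# Personalized PageRank on Directed Graphs: The Power of Forest-Guided Node Splitting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random spanning forests are a standard tool for estimating personalized PageRank (PPR) when the decay parameter $\alpha$ is small. Their low-variance form, which averages mass over each tree, needs an undirected graph. We construct a counterpart for every directed graph. Given a balancing vector $w$, we turn one spanning forest, in $O(m\log^2 n)$ time, into a nonnegative and exactly unbiased estimator of the whole PPR matrix. The degree vector serves as $w$ on Eulerian graphs, and a PageRank vector serves in general. In the norm defined by $w$, the variance on any input is at most the squared norm of that input, for every $\alpha$. The existing directed forest estimator can exceed this bound by a factor of order $1/\alpha$.

On unweighted Eulerian graphs the conversion takes $O(m)$ time and rests on an exact identity: the PPR matrix is a weighted average of PPR computations on the cycle decompositions of the graph. We also show that, given $w$ and for $\alpha\le 1/2$, $O(\log^2(1/\alpha))$ forests halve the expected energy of the error of any current estimate. Consequently, polylogarithmically many forests give high-precision PPR on every directed graph, even when $w$ is not supplied.

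## 1 INTRODUCTION

Let $G$ be a directed graph with $n$ nodes and $m$ edges. A surfer starts at a node drawn from a distribution $\sigma$. At each step it stops with probability $\alpha$, and otherwise follows a random out-edge. The law $\pi_\sigma=\Pi\sigma$ of its final position is the personalized PageRank (PPR) vector, and $\Pi$ is the PPR matrix. Clustering and learning applications often use a small $\alpha$, and then both walks and power iterations become slow.

Liao et al. [12, 13] address this regime with random spanning forests. The basic estimator $\tilde{\mathbf x}$ moves the mass of each tree to its root. The improved estimator $\dot{\mathbf x}$ spreads that mass over the tree in proportion to degree. The difference is large: on two graphs with $\alpha=0.01$, Table 2 of [13] reports $L1$-errors above 1 for $\tilde{\mathbf x}$ and of 0.003 for $\dot{\mathbf x}$. For directed graphs the column for $\dot{\mathbf x}$ is empty, since averaging over a tree is no longer unbiased. That paper identifies two difficulties with forests: they remain inefficient on directed graphs with small $\alpha$, and error guarantees for them are hard to derive.

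We address both by *splitting* nodes instead of merging them. A random split leaves a certain determinant unchanged in expectation. When splits are weighted by this determinant, the PPR matrix becomes a martingale. A single spanning forest suffices to sample all the weighted splits exactly. Our contributions are as follows.

**A new identity.** On an unweighted Eulerian graph, decompose the edges into closed trails $C$ with probability proportional to $\prod_C(1-(1-\alpha)^{|C|})$, and compute PPR along each trail. The expected result is exactly $\Pi$. One forest and $O(m)$ further time produce such a decomposition (Theorem 3.4).

**A new estimator for all directed graphs.** Given a balancing vector $w$, one forest yields a nonnegative random matrix $S$ with $E[S]=\Pi$. Every outcome satisfies $\|Sr\|^2\le\kappa\langle r,Sr\rangle$ for all $r$, in the inner product defined by $w$, with $\kappa\le2$ (Theorem 3.8). On undirected graphs its degree-weighted variance never exceeds that of $\dot{\mathbf x}$. High-probability guarantees follow (Corollary 1).

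**High precision from few forests.** For $\alpha\le1/2$, combining these estimators across decay parameters makes progressive sampling converge geometrically with $O(\log^2(1/\alpha))$ forests per batch. The same procedure computes $w$ (Theorem 4.2).

The paper is theoretical and assumes exact real arithmetic. Unlike $\dot{\mathbf x}$, each of our samples reads all edges. Our running times also include the cost of drawing forests, which can reach order $n/\alpha$. They therefore do not improve the worst case of the nearly linear time directed solvers [5, 9].

## 2 PRELIMINARIES

The graph may have positive edge weights and loops. It has no parallel edges, and every node has an out-edge. Let $P$ be its column-stochastic transition matrix. For $0<\alpha<1$,
$$\Pi=\alpha\,(I-(1-\alpha)P)^{-1}.$$

**Definition 2.1.** (Balancing vector) A positive vector $w$ is *$\beta$-balancing* if $(1-\beta)Pw\le w$ entrywise.

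A graph is Eulerian if each node has equal in-degree and out-degree. This includes undirected graphs. The degree vector of such a graph is 0-balancing. On any graph, the PageRank vector with uniform source and decay $\beta>0$ is $\beta$-balancing.

Unless stated otherwise, we are given a $\beta$-balancing $w$ with $0\le\beta\le\alpha/2$. Put
$$H=(1-\beta)P,\qquad g=\frac{1-\alpha}{1-\beta},\qquad \kappa=\frac{\alpha}{1-g}.$$
Then $\Pi=\kappa(1-g)(I-gH)^{-1}$ and $1\le\kappa\le2$, with $\kappa=1$ when $\beta=0$. We use
$$\langle x,y\rangle=\sum_u \frac{x(u)y(u)}{w(u)},\qquad \|x\|^2=\langle x,x\rangle,\qquad Var[x]=E\|x-E[x]\|^2 .$$
Cauchy–Schwarz gives $(Hx)(v)^2\le w(v)\sum_uH_{vu}x(u)^2/w(u)$, so $\|H\|\le1$. Hence a power iteration multiplies this variance by at most $g^2$. The weights matter here. The unweighted statement in [13, Lemma 3.4] relies on $\|P\|_2\le1$, which fails in general.

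### 2.1 Spanning Forest Sampling

Let each node independently become a root with probability $\alpha$, and otherwise point to an out-neighbor chosen according to $P$. Conditioning on the absence of cycles gives the *random spanning forest with decay $\alpha$*. Wilson's algorithm [21, 12] samples it in expected time $O(\tau)$, where
$$\tau=\operatorname{tr}\,(I-(1-\alpha)P)^{-1}\le n/\alpha .$$
Increasing $\alpha$ does not increase $\tau$.

### 2.2 The State-of-the-art Forest Estimators

On an undirected graph, with $w$ the degree vector, $\dot{\mathbf x}$ applies to its input $r$ a random orthogonal projection with mean $\Pi$ [16, 12]. Therefore
$$Var[\dot{\mathbf x}]=\langle r,\Pi r\rangle-\|\Pi r\|^2\le\|r\|^2/4. \tag{1}$$
The directed estimator $\tilde{\mathbf x}$ has no such bound.

**Lemma 2.2.** *On the directed $n$-cycle with uniform $\sigma$ and $w$, apply $K\ge0$ power iterations to $\tilde{\mathbf x}$. As $n\to\infty$, the variance divided by $\|\sigma\|^2$ tends to $2(1-\alpha)^{2K+1}/\alpha$.*

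*Proof.* The roots are independent, conditioned only on at least one existing. In the limit, $n\tilde{\mathbf x}(t)$ is zero with probability $1-\alpha$, and is otherwise geometric with mean $1/\alpha$. Its variance tends to $(2-\alpha)/\alpha-1$. Since $P$ is a permutation, each iteration multiplies the variance by $(1-\alpha)^2$. □

## 3 NEW NODE SPLITTING ESTIMATORS

We first define a class of networks that all satisfy the inequality behind (1). We then show how to simplify a network at random without introducing bias.

### 3.1 Variance Analysis of Networks

Fix an input $r\in\mathbb R^n$, which may be signed, and let $\rho(u)=r(u)/w(u)$. A *channel* maps an input number $x$ to an output number, and may deposit values at nodes of $G$. Channels are built recursively.

- The *wire* outputs $x$.
- The *atom* $[u]$ outputs $y=gx+(1-g)\rho(u)$ and deposits $y$ at $u$.
- A *series* feeds the output of one channel into another.
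- A *loop channel* has parts $c_1,\dots,c_k$ with weights $\lambda_\ell>0$. It outputs the solution $y$ of $(1+\sum_\ell\lambda_\ell)y=x+\sum_\ell\lambda_\ell c_\ell(y)$. Each part runs on input $y$.

Every channel has the form $c(x)=g_cx+b_c$. The *gain* $g_c\in(0,1]$ is independent of $r$, and $b_c$ is linear in $r$.

A *network* $N$ is a directed multigraph on some nodes and an extra vertex called the *ground*. Each edge $e$ has a weight $f_e>0$ and a channel with gain $g_e$. An occurrence $A$ of an atom inside $e$ has weight $f_A$, equal to $f_e$ times the weights $\lambda_\ell$ of the parts enclosing it. We require three properties.

1. At each node $v$, the in-edges and the out-edges have the same total weight $s_v$.
2. Every edge whose tail is a node has gain at most $g$.
3. For every $u$, the occurrences of $[u]$ have total weight $w(u)$.

The input $x_e$ of an edge is the weighted mean of the outputs $y_i$ of the edges entering its tail. It is 0 if the tail is the ground. By property 2, these equations are a contraction in the maximum norm and have a unique solution. Define $S_Nr$ as the vector of all deposits, each multiplied by the weight of its atom.

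The initial network $N_0$ has the nodes of $G$ and the following edges, omitting any of weight zero:

- $u\to v$, with weight $H_{vu}w(u)$ and channel $[u]$;
- $u\to$ ground, with weight $\beta w(u)$ and channel $[u]$;
- ground $\to v$, with weight $w(v)-(Hw)(v)$ and the wire.

**Lemma 3.1.** $\kappa S_{N_0}=\Pi$.

*Proof.* All edges leaving $u$ have the same output $z(u)/w(u)$, where $z=S_{N_0}r$. Their input is $(Hz)(u)/w(u)$. Thus $z=gHz+(1-g)r$. □

**Lemma 3.2.** *Every network satisfies $S_N\ge0$ and $S_Nw\le w$ entrywise, and $\|S_Nr\|^2\le\langle r,S_Nr\rangle$ for all $r$.*

*Proof.* Iterating the equations from zero shows that every input and output is a nonnegative combination of the values $\rho(u)$, with coefficients summing to at most 1. This and property 3 give the first two claims.

For a channel with input $x$ and output $y$, let $D$ be the weighted sum of $x_A^2-y_A^2$ over its atoms. We show by induction that $D\le x^2-y^2$. Wires and atoms are immediate, and a series telescopes. For a loop channel, induction gives $D\le\sum_\ell\lambda_\ell(y^2-c_\ell(y)^2)$. Convexity gives $(1+\sum_\ell\lambda_\ell)y^2\le x^2+\sum_\ell\lambda_\ell c_\ell(y)^2$, which completes the step.

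Convexity at each node gives $\sum_ef_e(x_e^2-y_e^2)\le0$. Hence $\sum_Af_A(x_A^2-y_A^2)\le0$. An occurrence of $[u]$ satisfies
$$y_A(y_A-\rho(u))=\frac{g}{1-g}\,y_A(x_A-y_A)\le\frac{g}{2(1-g)}(x_A^2-y_A^2).$$
Summing yields $\sum_Af_Ay_A^2\le\langle r,S_Nr\rangle$. Finally, property 3 and Cauchy–Schwarz give $\|S_Nr\|^2\le\sum_Af_Ay_A^2$. □

### 3.2 Splitting Nodes without Bias

Let each node $v$ independently choose a *pointer*. A pointer is an out-edge $e$, drawn with probability $f_e/s_v$, together with a flag that *cuts* it with probability $1-g_e$. Let $Z(N)>0$ be the probability that the uncut pointers form no cycle. A *forest of $N$* is a choice of pointers conditioned on this event.

Put $M_{uv}=\sum_{e:u\to v}f_eg_e/s_u$ for nodes $u,v$. Then
$$Z(N)=\det(I-M). \tag{2}$$
Indeed, the 0–1 matrix $M'$ of uncut pointers has independent rows and mean $M$, and $\det(I-M')$ is the indicator of having no cycle.

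In $N_0$, node $u$ has an uncut pointer to $v$ with probability $(1-\alpha)P_{vu}$. So a spanning forest of $G$ with decay $\alpha$ gives a forest of $N_0$. Each root simply draws a pointer conditioned on being cut or leading to the ground.

**The split.** Let $a$ be the smallest weight of an edge at $v$, and suppose $a<s_v$. We select an in-edge $i$ and an out-edge $j$ of $v$. One of them is a fixed edge of weight $a$. The other is drawn from the opposite side with probability proportional to weight. Create a node $v^*$. Move weight $a$ of $i$ so that it enters $v^*$, and weight $a$ of $j$ so that it leaves $v^*$. An edge that moves only in part is divided into two edges with the same channel. The result is a network $N'$. This pairing rule is the one used for approximate elimination in [5].

**Lemma 3.3.** $E[Z(N')]=Z(N)$ *and* $E[Z(N')S_{N'}]=Z(N)S_N$.

*Proof.* Write the equations of $N$ as $x=U(\Gamma x+b)$, where $\Gamma=\operatorname{diag}(g_e)$. Let $s=s_v$, and let $f_{\rm in},f_{\rm out}$ be the vectors of edge weights at $v$. For an in-edge $k$ and an out-edge $l$ of $v$, we have $U_{lk}=\Theta_{kl}/f_l$, where $\Theta=f_{\rm in}f_{\rm out}^T/s$.

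We can describe $N'$ with the same variables. If $i$ is divided, its two copies have the same input. If $j$ is divided, its copies share a head. Outputs and deposits are affine in the input, so the copies may be replaced by one edge with their weighted mean input. The only change is then that $\Theta$ becomes
$$\begin{aligned}\Theta'&=a\,\mathbf e_i\mathbf e_j^T+\frac{(f_{\rm in}-a\mathbf e_i)(f_{\rm out}-a\mathbf e_j)^T}{s-a}\\&=\Theta+\frac{as}{s-a}\Big(\mathbf e_i-\frac{f_{\rm in}}s\Big)\Big(\mathbf e_j-\frac{f_{\rm out}}s\Big)^T.\end{aligned} \tag{3}$$

The new matrix $U'$ is a sum of rank-one terms, one for each node of $N'$. No edge is divided at both ends. So the identity $\det(I-XY)=\det(I-YX)$ and (2) give $\det(I-U'\Gamma)=Z(N')$. The solution $x'$ therefore satisfies
$$Z(N')\,x'=\big(\operatorname{adj}(I-U'\Gamma)-Z(N')I\big)\Gamma^{-1}b .$$

In the rank-one term of (3), one factor is fixed and the other has mean zero. Every minor of $I-U'\Gamma$ is affine in the random factor. Hence $Z(N')$ and $Z(N')x'$ have means $Z(N)$ and $Z(N)x$. The deposits are a fixed linear function of $(x',r)$, which proves the lemma. □

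Call a split *tilted* if the probability of each outcome $N'$ is multiplied by $Z(N')/Z(N)$. By Lemma 3.3 this is a probability distribution, and under it $E[S_{N'}]=S_N$.

**Warm up: unweighted Eulerian graphs.** Take $w=d$, the degree vector, and $\beta=0$. A *cycle cover* $\mathcal C$ pairs the in-edges with the out-edges at every node. It partitions the edges into closed trails. For a trail whose successive edges have tails $u_1,\dots,u_\ell$, solve the cyclic recurrence
$$y_k=(1-\alpha)y_{k-1}+\alpha\,r(u_k)/d(u_k),\qquad y_0=y_\ell,$$
and deposit $y_k$ at $u_k$. The total over all trails is $S_{\mathcal C}r$. It takes $O(m)$ time to compute.

**Theorem 3.4.** *On an unweighted Eulerian graph, draw $\mathcal C$ with probability proportional to $\prod_{C\in\mathcal C}(1-(1-\alpha)^{|C|})$. Then $E[S_{\mathcal C}]=\Pi$. Such a cover can be sampled from one spanning forest with decay $\alpha$ in $O(m)$ further time.*

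*Proof.* All edges of $N_0$ have weight 1. Perform untilted splits until every node has one in-edge and one out-edge. This gives a uniformly random cover, viewed as a network with $Z=\prod_C(1-(1-\alpha)^{|C|})$. Lemma 3.1 and repeated use of Lemma 3.3 prove the identity.

The sampler adapts the bijection in the BEST theorem [1]. Mark each edge independently with probability $\alpha$, and order the out-edges of each node uniformly. Call the outcome *good* if following last out-edges from any node leads to a marked edge. Conditioned on this event, the last edges and their marks are a forest of $N_0$, and the remaining choices are unconstrained. So one forest lets us sample a good outcome in $O(m)$ time.

Process the marked edges in a fixed order. From the head of each, repeatedly take the first untaken out-edge of the current node, pairing it with the edge of arrival. Stop upon taking a marked edge. Each edge gives at most one arrival, so an untaken out-edge is always available.

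Every marked edge is taken, because each of the walks ends with a different one. Suppose an unmarked last edge is never taken. Its head then misses an arrival, so the last edge of that head is not taken either. Continuing, we reach an untaken marked edge, a contradiction. Thus all edges are taken, and we obtain a cover with a mark on every trail.

Conversely, given such a cover, traverse its segments between marks in the same fixed order and record the order of departures at each node. The time of last departure increases along unmarked last edges, so this outcome is good. For each set of marks, the two maps are inverse to each other.

There are $\prod_vd(v)!$ orderings and equally many covers. The output is therefore a uniform cover conditioned on every trail being marked, which is the stated law. □

### 3.3 Guiding the Splits by One Forest

For general weights we perform tilted splits one at a time and update the forest as we go.

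Suppose $v$ has no loops, write $s=s_v$, and fix the pointers of all other nodes. For a possible pointer $p$ of $v$, follow $p$ and then the fixed pointers. Let $\operatorname{ret}(p)$ be the in-edge through which this path first returns to $v$. Set $\operatorname{ret}(p)=0$ if the path meets a cut or the ground first. The current pointer $t$ of $v$ has $\operatorname{ret}(t)=0$. The following rules choose the split and the pointers $p^*$ of $v^*$ and $p$ of $v$.

**Rule A (the fixed edge is the in-edge $i$).** Draw a second pointer $t'$ with a fresh cut flag. Its edge is $k$ with probability $(f_k-a\cdot\mathbf 1[t\text{ uses }k])/(s-a)$. If $\operatorname{ret}(t')\in\{0,i\}$, set $(p^*,p)=(t,t')$. Otherwise set $(p^*,p)=(t',t)$. Let $j$ be the edge of $p^*$.

**Rule B (the fixed edge is the out-edge $j$).** Let $\nu^*$ be the law of a pointer along $j$. Let $\nu$ be the law of a pointer along one of the other out-edges, chosen by weight. If $t$ uses $j$, set $p^*=t$ and draw $p\sim\nu$. Otherwise set $p=t$ and draw $p^*\sim\nu^*$.

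It remains to choose $i$ and a bit $\delta$. The value $\delta=1$ means that a pointer using $i$, if there is one, takes the copy entering $v^*$. The prior law is $\Pr(i,1)=a/s$ and $\Pr(i,0)=(f_i-a)/s$. Draw $(i,\delta)$ from this law conditioned on creating no cycle.

**Lemma 3.5.** *Applied to a forest of $N$, each rule produces a tilted split $N'$ and, conditionally on $N'$, a forest of $N'$.*

*Proof.* The required joint law is that of an untilted split followed by independent pointers in $N'$, conditioned on having no cycle. Fix acyclic pointers at the other nodes. It suffices to show that each rule gives the same unnormalized weights as this law.

*Rule A.* Before conditioning, $p^*$ and $p$ use edges $j$ and $k$ with probability
$$\frac{f_j(f_k-a\cdot\mathbf 1[j=k])}{s(s-a)} .$$
This is symmetric in $j$ and $k$, and it is also the unconditioned law of the edges of $(t,t')$. In both cases the flags are independent given the edges.

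The new pointers are acyclic exactly when $(\operatorname{ret}(p^*),\operatorname{ret}(p))$ is $(0,0)$, $(0,i)$, or $(k,0)$ for an in-edge $k\ne i$. The rule maps the pairs with $\operatorname{ret}(t)=0$ bijectively onto these pairs. By symmetry it preserves their weights.

*Rule B.* The rule gives $(p,p^*)$ the weight
$$\nu(p)\,\nu^*(p^*)\Big(\frac{s-a}s\mathbf 1[\operatorname{ret}(p)=0]+\frac as\mathbf 1[\operatorname{ret}(p^*)=0]\Big).$$
The bracket equals the prior probability that $(i,\delta)$ creates no cycle, as four cases show.

- If both returns are zero, every choice is allowed.
- If only $\operatorname{ret}(p^*)=k$ is nonzero, only $(k,1)$ is forbidden.
- If only $\operatorname{ret}(p)=k$ is nonzero, only $(k,1)$ is allowed.
- If both are nonzero, no choice is allowed.

So $(p,p^*)$ has the required marginal law, and $(i,\delta)$ is drawn from the required conditional law. □

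Two further operations simplify the network. Their effect on the network is deterministic.

**Bypass.** Suppose a node has one in-edge, one out-edge and no loop. Replace these edges by one edge carrying their series, and delete the node. A pointer along the old in-edge moves to the new edge. It is cut if it was cut before or if the deleted node's pointer was cut.

**Absorption.** Suppose $v$ has loops, and its other out-edges have total weight $s'>0$. Form a loop channel from the loops, with $\lambda_\ell=f_\ell/s'$. Delete the loops and prepend this channel to every other out-edge. If the pointer of $v$ used a loop, it was cut. Replace it by a cut pointer along an out-edge $j$ drawn with probability $f_j/s'$.

**Lemma 3.6.** *Both operations preserve properties 1–3 and $S_N$. They map a forest of the old network to a forest of the new one.*

*Proof.* For a bypass, the equations are unchanged, gains multiply, and a cycle through the deleted node must use both of its edges.

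For absorption, the equation of the loop channel is the old averaging equation at $v$. Its copies have total weight $s'$, so each old loop keeps its weight $f_\ell$ and its input. The loop channel has gain $h=1/(1+\sum_\ell\lambda_\ell(1-g_\ell))$. After reassignment, the old weights of the uncut and cut pointers along $j$ are $f_jg_j/s$ and $f_j(1/h-g_j)/s$. The new weights are $f_jhg_j/s'$ and $f_j(1-hg_j)/s'$. All are multiplied by the same factor $hs/s'$. □

```
Algorithm 1: ForestSplit
Input:  graph G, decay α, a β-balancing vector w with β ≤ α/2
Output: an implicit matrix S
1  N ← N0; draw a forest of N by Wilson's algorithm
2  while some node has a non-loop edge do
3      v ← such a node with the fewest incident edges
4      absorb the loops of v, if any
5      while v has more than two incident edges do
6          split v by Rule A or Rule B; bypass v*
7      bypass v
8  return S = κ·S_N
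```

Ties are broken without looking at the forest.

**Lemma 3.7.** *After the forest is drawn, Algorithm 1 takes $O(m\log^2n)$ time. Its output can be applied to any vector in $O(m\log n)$ time.*

*Proof.* There are initially at most $3m$ edges. Line 6 removes at least one edge at $v$ and creates one edge not incident to $v$. So the number of edges never grows. When $k$ nodes still have non-loop edges, the chosen node has $O(m/k)$ incident edges. Summing over $k$ gives $O(m\log n)$ elementary operations. Channels are stored as shared records, with total size $O(m\log n)$.

Balanced search trees support the minimum selections and weighted draws in $O(\log n)$ time. Store the uncut pointers in link-cut trees [18]. To evaluate $\operatorname{ret}$ for an uncut pointer, detach $v$ and test whether the path from the pointer's head ends at $v$. If so, report the last edge of that path. Each split needs $O(1)$ such queries and updates, each in amortized $O(\log n)$ time.

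To apply $S_N$, first compute all pairs $(g_c,b_c)$ from the bottom up. The final network has only ground-to-ground edges and nodes whose edges are all loops. Each such node needs one scalar equation.

Next, work from the top down. For each record $c$, compute the total weight $W_c$ of its occurrences and the weighted sum $X_c$ of their inputs.

- A series $c=c_1c_2$ passes $(W_c,X_c)$ to $c_1$ and $(W_c,\ g_{c_1}X_c+b_{c_1}W_c)$ to $c_2$.
- A loop channel passes $\lambda_\ell\,(W_c,\ g_cX_c+b_cW_c)$ to its part $c_\ell$.

Finally, $(S_Nr)(u)=gX_{[u]}+(1-g)r(u)$. □

**Theorem 3.8.** *Let $G$ be any directed graph, and let $w$ be $\beta$-balancing with $\beta\le\alpha/2$. From one spanning forest and in $O(m\log^2n)$ further time, Algorithm 1 produces a nonnegative matrix $S$ with $E[S]=\Pi$. Every outcome satisfies $Sw\le\kappa w$ and $\|Sr\|^2\le\kappa\langle r,Sr\rangle$ for all $r$. Consequently,*
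$$Var[Sr]\le\kappa\langle r,\Pi r\rangle-\|\Pi r\|^2\le\frac{\kappa^2}4\|r\|^2 . \tag{4}$$
*On unweighted Eulerian graphs, $S_{\mathcal C}$ has the same properties with $w=d$, $\kappa=1$ and $O(m)$ further time.*

*Proof.* By Lemmas 3.5 and 3.6, conditionally on all networks produced so far, the pointers are a forest of the current network. Every split is therefore tilted. By Lemmas 3.3 and 3.6, $S_N$ is a martingale. The number of steps is bounded, so Lemma 3.1 gives $E[S]=\Pi$.

Lemma 3.2 gives the bounds on every outcome, and Lemma 3.7 gives the time. Taking expectations proves the first inequality in (4). The second follows from $\kappa xy-y^2\le\kappa^2x^2/4$. For cycle covers, use Theorem 3.4 and Lemma 3.2. □

On undirected graphs with $w=d$ and $\beta=0$, the middle term of (4) is exactly the variance (1) of $\dot{\mathbf x}$.

**Corollary 1.** *Let $\bar S$ be the mean of $T$ independent copies of $S$, and let $0<\epsilon\le1$.*

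*(a) If $T\ge10\epsilon^{-2}\ln(2n/p_f)$, then $\|\bar S-\Pi\|\le\epsilon$ with probability at least $1-p_f$.*

*(b) Suppose $0\le r\le Cw$ and $(\Pi r)(t)\ge\mu w(t)$. If $T\ge6C\ln(2/p_f)/(\epsilon^2\mu)$, then $(\bar Sr)(t)$ has relative error at most $\epsilon$ with probability at least $1-p_f$.*

*Proof.* The inequality in Theorem 3.8 is equivalent to $\|S-\frac\kappa2I\|\le\frac\kappa2$. Hence $\|S-\Pi\|\le\kappa\le2$. For independent centered $n\times n$ matrices of norm at most $\kappa$, the matrix Bernstein inequality [20] bounds the failure probability in (a) by $2n\exp(-T\epsilon^2/(2\kappa^2+2\kappa\epsilon/3))$.

In (b), each sample lies in $[0,2Cw(t)]$. The Chernoff bound gives failure probability at most $2\exp(-T\epsilon^2\mu/(6C))$. □

On Eulerian graphs, the residual left by forward push [2] meets the first condition in (b), with $C$ equal to the push threshold.

## 4 NEW PROGRESSIVE SAMPLING ALGORITHMS

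Progressive sampling [8, 13] corrects an estimate $\hat\pi$ by estimating $\Pi\hat r$, where
$$\hat r=\sigma-\tfrac1\alpha(I-(1-\alpha)P)\hat\pi,\qquad \Pi\hat r=\pi_\sigma-\hat\pi .$$
The residual can exceed the error by a factor of order $1/\alpha$. We therefore need a variance bound relative to $\Pi\hat r$. Throughout this section $\alpha\le1/2$. We measure error by the *energy*
$$\mathcal E(z)=\langle z,(I-(1-\alpha)P)z\rangle,\qquad \tfrac\alpha2\|z\|^2\le\mathcal E(z)\le2\|z\|^2 . \tag{5}$$
The two bounds follow from $\|H\|\le1$ and $1-g\ge\alpha/2$.

### 4.1 Reducing Variance across Decay Parameters

Let $L=I-H$ and $q=1/g-1\in[\alpha/2,1]$. Put $q_j=2^jq$, and let $J$ be the first index with $q_J\ge6$. Then $J\le\log_2(24/\alpha)$. Define $\Pi_j=q_j(L+q_jI)^{-1}$. We have
$$\Pi=\kappa\Pi_0,\qquad\|\Pi_j\|\le1,\qquad\Pi_j=\tfrac12\Pi_{j+1}(I+\Pi_j). \tag{6}$$

Run the construction of Section 3 with the same $w$ and $\beta$, and with gain $1/(1+q_j)$ in place of $g$. This uses a forest with decay at least $\alpha$, and the resulting $S_N$ has mean $\Pi_j$. Let $\bar S_j$ be the mean of $T$ such matrices. All samples are independent.

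```
Algorithm 2: MultiSplit
Input:  a vector r, sample size T
Output: an estimate Rr of Πr
1  y_0 ← r
2  for j = 0, ..., J−1 do  y_{j+1} ← (y_j + S̄_j y_j)/2
3  return κ·S̄_J y_J
```

**Lemma 4.1.** *The random matrix $R$ is nonnegative and $E[R]=\Pi$. If $T\ge J+1$, then for every $r$,*
$$E[\mathcal E(Rr-\Pi r)]\le\frac{J+1}T\,\mathcal E(\Pi r).$$

*Proof.* Nonnegativity is clear. Let $Q(z)=\langle z,(L+qI)z\rangle=\mathcal E(z)/g$. Set $z_j=\Pi_jy_j$ for $j\le J$, and $z_{J+1}=\bar S_Jy_J$. Let $\xi_j=(\bar S_j-\Pi_j)y_j$. By (6),
$$z_{j+1}-z_j=\tfrac12\Pi_{j+1}\xi_j\quad(j<J),\qquad z_{J+1}-z_J=\xi_J .$$
So $(z_j)$ is a martingale, and $R$ is unbiased.

Condition on the levels before $j$. Since $y_j=z_j+Lz_j/q_j$, Lemma 3.2 gives
$$E\|\xi_j\|^2\le\frac{\langle y_j,z_j\rangle-\|z_j\|^2}T=\frac{\langle z_j,Lz_j\rangle}{q_jT}\le\frac{Q(z_j)}{q_jT}.$$
For any vector $\xi$, the inequality $q\le q_{j+1}$ gives
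$$Q(\Pi_{j+1}\xi)\le q_{j+1}\langle\Pi_{j+1}\xi,\xi\rangle\le2q_j\|\xi\|^2 .$$
At the last level, $Q(\xi)\le3\|\xi\|^2\le\frac{q_J}2\|\xi\|^2$. Thus at every level,
$$E[Q(z_{j+1}-z_j)]\le Q(z_j)/(2T).$$

The cross terms of $Q$ have mean zero, so $E[Q(z_{j+1})]\le(1+\frac1{2T})E[Q(z_j)]$. Hence
$$E[Q(z_{J+1}-z_0)]=E[Q(z_{J+1})]-Q(z_0)\le\big(e^{(J+1)/(2T)}-1\big)Q(z_0).$$
Finally, use $e^x-1\le2x$ for $0\le x\le1$. □

### 4.2 Reducing Variance Using Former Samples

Start from $\hat\pi=0$. In each *batch*, compute $\hat r$ and set $\hat\pi\leftarrow\hat\pi+R\hat r$, using a fresh $R$ with $T=2(J+1)$.

**Theorem 4.2.** *Let $G$ be any directed graph and $\alpha\le1/2$.*

*(a) Given a $\beta$-balancing $w$ with $\beta\le\alpha/2$, the estimate after $B\ge1$ batches is unbiased and satisfies $E[\mathcal E(\hat\pi-\pi_\sigma)]\le2^{-B}\mathcal E(\pi_\sigma)$. A batch uses $O(\log^2(1/\alpha))$ forests.*

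*(b) If no $w$ is given, $O(\log^5(n/\alpha)+\log^2(1/\alpha)\log(1/\epsilon))$ forests suffice to obtain $\|\hat\pi-\pi_\sigma\|_1\le\epsilon$ with probability at least $1-1/n$.*

*The expected time per forest, including all other work, is $O(\tau+m\log^2n)$. In (a) it is $O(\tau+m)$ on unweighted Eulerian graphs with $w=d$ and $\beta=0$.*

*Proof.* (a) A batch replaces the error $\Pi\hat r$ by $(\Pi-R)\hat r$. By Lemma 4.1, the new error has mean zero and at most half the energy in expectation. The costs follow from Theorem 3.4 and Lemma 3.7.

(b) The argument for (a) applies to any real source vector $b$. Let $\Lambda=\|w\|_1/\min_uw(u)$. By (5) and Cauchy–Schwarz,
$$E\|\hat\pi-\Pi b\|_1^2\le 2^{-B}\cdot\frac{4\Lambda}\alpha\,\|b\|_1^2 . \tag{7}$$
By Markov's inequality, it remains to find an $\alpha/2$-balancing vector with $\Lambda=O(n/\alpha)$. We decrease $\beta$ geometrically, following the scaling strategy of [6].

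Write $A_\beta=I-(1-\beta)P$. The vector $A_\beta^{-1}\vec1$ has entries at least 1 and sum $n/\beta$. Any $x$ within $L1$-distance $1/4$ of it satisfies $x\ge\frac34\vec1$ and $A_\beta x\ge\frac12\vec1$. Such an $x$ is $\beta$-balancing with $\Lambda=O(n/\beta)$.

Start at the value $\beta\in(1/8,1/4]$ of the form $2^k\alpha/2$. There, $O(\log n)$ power iterations give such an $x$. To pass from $\beta$ to $\beta/2$, iterate from zero the map
$$x\mapsto A_{2\beta}^{-1}\big(\vec1+\tfrac{3\beta}2Px\big).$$
It contracts $L1$-distances by $3/4$, and its fixed point is $A_{\beta/2}^{-1}\vec1$. If each evaluation has $L1$-error at most $1/40$, then $O(\log(n/\alpha))$ iterations reach distance $1/4$.

Each evaluation is a PPR problem with decay $2\beta$, so the current $\beta$-balancing vector can be used. By (7), $O(\log(n/\alpha))$ batches give the required accuracy with failure probability $(\alpha/n)^{c}$, for any fixed $c$. There are $O(\log(1/\alpha))$ stages. A union bound and a count of the batches complete the proof. □

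**When forests are cheap.** In an unweighted graph with minimum out-degree $d_{\min}$, every entry of $P^k$ with $k\ge1$ is at most $1/d_{\min}$. Thus $\tau\le n+n/(\alpha d_{\min})$, which is at most $2m$ when $d_{\min}\ge\alpha^{-1/2}$.

On unweighted Eulerian graphs with $\tau=O(m)$, constant relative error in energy therefore costs $O(m\log^2(1/\alpha))$ expected time, with no factor of $\log n$. The power iteration bound has a factor $1/\alpha$, and the Eulerian solver of [9] has the bound $O(m\log^3n+n\log^6n)$ up to $\log\log n$ factors.

## 5 RELATED WORK

Forest estimators build on Wilson's algorithm [21] and on the analysis of Avena and Gaudillière [3]. Pilavcı et al. [16] introduced averaging over trees for undirected graph smoothing, and Liao et al. [12, 13] developed it for PPR. For directed graphs, Sun and Zhang [19] reduce the variance of estimates of the diagonal of the forest matrix. Theorem 3.8 concerns the whole matrix and signed inputs. Other couplings of walks include repelling walks [17] and rotor walks started from a random forest, whose expected visit counts were related to the Green function by Chan [4].

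Several of our ingredients come from earlier work. Weighting by a determinant to remove the bias of an inverse is the determinantal averaging of Dereziński and Mahoney [7]. Li and Schild [11] keep the pseudoinverse of an undirected Laplacian a martingale under deletion and contraction. Euler tours have long been sampled from random arborescences through the BEST theorem [1, 10]. The product in (6) resembles the factorization of Peng and Spielman [15], and residual correction goes back to Halton [8].

Fast directed Laplacian solvers rely on Eulerian scaling, sparsification and approximate elimination [6, 5, 9]; see [14] for recent work on Eulerian sparsifiers. They reach high precision in nearly linear time without any dependence on $\tau$, and sampling their final residual would make their output unbiased. The closest to our construction is [5], whose pairing rule we use. There the elimination steps are unbiased for the Laplacian, and accuracy comes from matrix concentration. Here the forest changes the law of the pairings so that the inverse is unbiased, and the norm bound holds for every outcome.

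## 6 CONCLUSION

Given a balancing vector, one random spanning forest yields an unbiased, nonnegative estimator of the PPR matrix of any directed graph. Its variance bound matches that of tree averaging on Eulerian graphs, and its worst-case bound is within a factor of four in general. With this estimator, progressive sampling needs only polylogarithmically many forests. It remains open whether the same guarantees can be obtained without reading every edge for each sample, and how the estimator performs in practice.
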